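# THE CONDITION NUMBER OF THE DENOMINATOR IN RATIONAL $\ell_\infty$-APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic convergence of the differential correction algorithm rests on a lemma which says that uniformly close rational functions have close denominators. We bound the constant of this lemma from both sides, measuring changes of the denominator in the pointwise relative sense. For type $(m,n)$ with $m\ge n-1\ge0$, on any compact real set of at least $m+n+1$ points, it lies between $1/d$ and $C(m+n\log 2n)/d$. Here $C$ is an absolute constant, and $d$ is the uniform distance to the rational functions whose denominators vanish or change sign on the set. For $m\le n-2$ there is no upper bound of the form $K(m,n)/d$. On an interval, with $m\ge n$, the upper bound is $4n/d$, the factor $4n$ is best possible, and the denominators obey a Harnack inequality throughout the open ball of radius $d$. These results give error bounds for the algorithm that do not involve the least value of the denominator.

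**1. Introduction.** Let $m\ge0$ and $n\ge1$ be integers. Let $X$ be a compact real set, possibly finite, with at least $m+n+1$ points, and let $f$ be real and continuous on $X$. A quotient $R=P/Q$ of real polynomials has type $(m,n)$ if $\deg P\le m$ and $\deg Q\le n$. It is *admissible* if also

$$Q(x)>0,\qquad x\in X. \tag{1.1}$$

We regard an admissible $R$ as the pair $(P,Q)$, and do not cancel common factors. We write $\|g\|=\max|g|$ and $\operatorname{osc}g=\max g-\min g$, extrema being taken over $X$ unless another set is named.

The original differential correction algorithm (ODC) of Cheney and Loeb [6] seeks the infimum $\Delta^*$ of $\|f-R\|$ over admissible $R$. Given an admissible $R_k=P_k/Q_k$ with error $\Delta_k=\|f-R_k\|$, it takes for $(P_{k+1},Q_{k+1})$ a minimizer of

$$\max\frac{|fQ-P|-\Delta_kQ}{Q_k}\qquad\text{subject to}\quad \mathcal N(Q)=1, \tag{1.2}$$

where $\mathcal N$ is a norm. Barrodale, Powell and Roberts [1] take $X$ finite and let $\mathcal N(Q)$ be the largest modulus of a coefficient. They prove quadratic convergence when there is a best approximation $R^*=P^*/Q^*$ that is normal, that is, not reducible to type $(m-1,n-1)$. Dua and Loeb [9] treat intervals, and Cheney and Powell [7] treat generalized rational functions.

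The main step in [1] is a lemma giving, for normalized denominators, the inequality

$$\|Q-Q^*\|\le\theta\,\|R-R^*\|. \tag{1.3}$$

It leads to the bound $3\theta/(\gamma\min Q^*)$ on the asymptotic error constant, where $\gamma$ is the strong unicity constant. The number $\theta$ comes from a linear independence argument, which gives no idea of its size, and $\min Q^*$ is tiny when poles lie near $X$. We ask what really governs the sensitivity of the denominator.

The analysis of (1.2) needs only ratios of denominators. We therefore define the *condition number* $\kappa(R^*)$ of any admissible $R^*$ as the least $\kappa$ such that

$$1-\frac{\min (Q/Q^*)}{\max (Q/Q^*)}\le\kappa\,\|R-R^*\| \tag{1.4}$$

for all admissible $R$, with $\kappa=\infty$ if there is no such number. It involves neither a basis nor a normalization. When $\|Q\|=\|Q^*\|$, inequality (1.4) gives a pointwise form of (1.3), namely $|Q-Q^*|\le\kappa\|R-R^*\|\max\{Q,Q^*\}$.

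We compare $\kappa$ with the distance to a failure of (1.1). For continuous $g$, let $d(g)$ be the infimum of the numbers $\Delta$ for which some $P$ and some $Q\ne0$, of degrees at most $m$ and $n$, satisfy

$$|P-gQ|\le\Delta|Q|\ \text{ on }X,\qquad \min Q\le0\le\max Q. \tag{1.5}$$

Clearly $|d(g)-d(h)|\le\|g-h\|$. On an interval, (1.5) forces $P$ and $Q$ to share a zero in $X$, and conversely a common factor $x-x_0$ can be inserted into any function of type $(m-1,n-1)$. Hence on an interval $d(g)$ is $E_{m-1,n-1}(g)$, the error of best approximation of type $(m-1,n-1)$. (For $m=0$ this type consists of the zero function.)

Our answer is that, when $m\ge n-1$, the numbers $\kappa(R^*)$ and $d(R^*)$ are reciprocal up to a factor that is nearly linear in the degrees. The factor is independent of $X$ and of the positions of the poles.

Reciprocity between a condition number and a distance to ill-posedness is a familiar theme (Demmel [8]). For rational functions, the closest results that we know concern coefficients. Beckermann and Matos [3, Theorems 4.1 and 1.4] use the condition number of a Sylvester matrix to compare coefficients with values on the unit disc, and to bound the distance to type $(m-1,n-1)$ from below. Beckermann, Labahn and Matos [2, Example 2.14] show that, in the bound of coefficients by values, replacing this condition number by the reciprocal of their coprimeness parameter can cost a factor exponential in the degree. There is no such loss when both sensitivity and distance are measured by values on $X$. Our proof for intervals uses Sarason's interpolation theorem [13], the real Carathéodory–Fejér construction [14], and a bound from the theory of model reduction [10], [11].

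The theorems are proved in § 2. The examples in § 3 show how far they are sharp.

**2. Theory.** Theorem 1 gives the reciprocity on arbitrary sets. Theorem 2 gives the sharp constant and the Harnack inequality on an interval. Theorem 3 applies these results to the ODC algorithm.

We first explain why $d$ should appear. Given polynomials $p$ and $q$ of degrees at most $m$ and $n$, put

$$u=\frac{q}{Q^*},\qquad v=\frac{p-R^*q}{Q^*}. \tag{2.1}$$

Then $\kappa(R^*)$ is also the least constant such that

$$\operatorname{osc}u\le\kappa\|v\| \tag{2.2}$$

for all $p$ and $q$. Indeed, (2.2) with $(p,q)=(P,Q)$ implies (1.4), because then $v=(R-R^*)u$. Conversely, if $R=(P^*+\epsilon p)/(Q^*+\epsilon q)$, then $Q/Q^*=1+\epsilon u$ and $R-R^*=\epsilon v/(1+\epsilon u)$, so (1.4) gives (2.2) as $\epsilon\to0$.

Now consider the identity

$$\frac{p-cP^*}{q-cQ^*}-R^*=\frac{v}{u-c}. \tag{2.3}$$

If $X$ has $N$ points, we can put $c$ in the middle of the widest gap of $u(X)$, and we obtain $\kappa\le(2N-2)/d$. The difficulty is to remove the dependence on $N$, since $u(X)$ may have no gaps. We do so by subtracting the offending poles from (2.3).

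THEOREM 1. *If $m\ge n-1$, then every admissible $R^*$ satisfies*

$$\frac1{d(R^*)}\le\kappa(R^*)\le\frac{C\,(m+n\log 2n)}{d(R^*)}, \tag{2.4}$$

*where $C$ is an absolute constant. The first inequality holds for all $m$ and $n$.*

*Proof.* Let $(p,q)$ satisfy (1.5) with $g=R^*$. Then $u$ is not identically zero on $X$, and $\min u\le0\le\max u$. Hence $\|v\|\le\Delta\|u\|\le\Delta\operatorname{osc}u$, which gives the first inequality.

For the second, by scaling it suffices to suppose that $\|v\|<1$ and $L=\operatorname{osc}u>0$, and to prove that $d(R^*)\le C(m+n\log2n)/L$. We use two classical theorems about a function $\phi$ holomorphic in the disc $D(c,r)$ of centre $c$ and radius $r$. By Koebe's theorem, if $\phi$ is univalent, then its image contains $D(\phi(c),r|\phi'(c)|/4)$. By Landau's theorem, if $\phi$ omits $\pm1$ and $|\phi(c)|\le1$, then $|\phi'(c)|\le C_0/r$ for an absolute constant $C_0$.

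We begin by choosing $c$. As maps of the Riemann sphere, $u$ and $v$ have degrees at most $n$ and $m+n+1$. Let $Z_0$ consist of $\infty$ and the critical points of $u$. There are at most $2n-2$ critical points, counted with multiplicity, so the local degrees $\nu(z)$ of $u$ have sum at most $4n$ over $Z_0$. Let $Z$ consist of $Z_0$, the zeros of $Q^*$, and the solutions of $v=\pm1$. It has at most $M=6(m+n)$ points.

Put $r_0=L/(4M)$, and let $J$ be the set of $c\in[\min u,\max u]$ whose distance from $u(Z)$ is at least $r_0$. Its measure is at least $L/2$. For each $z\in Z$,

$$\int_J\frac{dc}{|c-u(z)|}\le\int_{-L/2}^{L/2}\frac{dy}{\max\{r_0,|y|\}}=2+2\log2M.$$

Therefore we can fix $c\in J$ such that

$$\Sigma=\sum_{z\in Z_0}\frac{\nu(z)}{|c-u(z)|}\le\frac{16n(1+\log2M)}{L}. \tag{2.5}$$

Let $x_1,x_2,\ldots$ be the real solutions of $u(x)=c$ at which $|v|<1$. They are simple zeros of $q-cQ^*$. Let $\phi_j$ be the branch of $u^{-1}$ with $\phi_j(c)=x_j$, and let $D_j=D(c,r_j)$ be the largest disc about $c$ in which it is holomorphic. Then $r_j\ge r_0$, and we read $1/r_j=0$ if $r_j=\infty$. Each $\phi_j$ is univalent. The images $\phi_j(D_j)$ are disjoint, since two branches that take a common value agree near the corresponding point, and so agree at $c$.

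If $r_j$ is finite, then $\phi_j$ has a singularity $y$ on the boundary of $D_j$. As we approach $y$ along the radius, $\phi_j$ tends to a point $z$ with $u(z)=y$. This point is in $Z_0$, for otherwise $\phi_j$ could be continued. At most $\nu(z)$ branches lead to the same $z$, because their values along that radius are distinct. It follows that

$$\sum_j 1/r_j\le\Sigma. \tag{2.6}$$

Let $h_j(x)=\phi_j'(c)/(x-x_j)$, which is the principal part of $1/(u-c)$ at $x_j$. We have

$$|h_j|\le\frac4{r_j}\ \text{ outside }\phi_j(D_j),\qquad \Big|\frac1{u-c}-h_j\Big|\le\frac5{r_j}\ \text{ in }\phi_j(D_j). \tag{2.7}$$

The first bound is Koebe's theorem. For the second, note that $1/(y-c)-h_j(\phi_j(y))$ is holomorphic in $D_j$. By Koebe's theorem its modulus is at most $5/r$ on each circle $|y-c|=r<r_j$, and the maximum principle applies.

We now estimate the function

$$G=\frac v{u-c}-\sum_jv(x_j)h_j$$

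at a point $x\in X$. If $|u(x)-c|\ge r_0/2$, then, since $x$ lies in at most one of the sets $\phi_j(D_j)$, inequalities (2.6) and (2.7) give $|G(x)|\le4/r_0+5\Sigma$.

Suppose instead that $|u(x)-c|<r_0/2$. The disc $D(c,r_0)$ does not meet $u(Z)$. So there is a holomorphic branch $\phi$ of $u^{-1}$ on it with $\phi(u(x))=x$, and $v\circ\phi$ is holomorphic and omits $\pm1$. By symmetry $\phi$ is real on the real diameter. Since $|v(x)|<1$, we have $|v\circ\phi|<1$ on all of that diameter, and so $\phi$ is one of the $\phi_j$. Landau's theorem, applied in discs of radius $r_0/2$, gives

$$|v(x)-v(x_j)|\le(2C_0/r_0)\,|u(x)-c|.$$

We write

$$G=\frac{v-v(x_j)}{u-c}+v(x_j)\Big(\frac1{u-c}-h_j\Big)-\sum_{i\ne j}v(x_i)h_i,$$

and obtain $|G(x)|\le2C_0/r_0+5\Sigma$. (At $x=x_j$ the singularity is removable.)

Since $n\log(m+n)\le m+n\log n$, the two cases and (2.5) give $\|G\|\le C(m+n\log2n)/L$. Finally, put

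$$Q=q-cQ^*,\qquad P=p-cP^*-Q\sum_jv(x_j)h_j.$$

Then $P$ is a real polynomial of degree at most $\max\{m,n-1\}=m$, and $P-R^*Q=QG$. Also $Q\ne0$ and $\min Q\le0\le\max Q$. Thus $d(R^*)\le\|G\|$, which completes the proof.

Inequality (1.4) says nothing once $\kappa\|R-R^*\|\ge1$. On an interval we can keep control of the denominator over the whole open ball of radius $d$.

THEOREM 2. *Let $X$ be an interval, let $m\ge n$, and let $R^*$ be admissible with $d=d(R^*)>0$. If $R$ is admissible and $\|R-R^*\|\le\rho d$, where $0<\rho<1$, then*

$$\operatorname{osc}\log\frac Q{Q^*}\le H_n(\rho)=4n\rho+2n\rho\log\Big(1+\frac{8\rho^2}{(1-\rho)^3}\Big). \tag{2.8}$$

*Moreover*

$$\kappa(R^*)\le4n/d. \tag{2.9}$$

*Proof.* We take $X=[-1,1]$, and put $x=(z+z^{-1})/2$ and $\ell=m-n$. Integrals, inner products and the norm $\|\cdot\|_2$ refer to normalized measure on $|z|=1$. We write $P_+$ for the projection onto the Hardy space $H^2$.

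For a finite Blaschke product $B$ with zeros $a_j$, let

$$\pi_B=\prod_j(1-\bar a_jz),\qquad K_B=H^2\ominus BH^2=\{p/\pi_B:\deg p<\deg B\}.$$

For $g\in H^\infty$, let $g[B]$ be multiplication by $g$ on $K_B$, followed by projection onto $K_B$. We use the following standard facts [13].

(a) The map $g\mapsto g[B]$ is a contractive algebra homomorphism with kernel $BH^\infty$, and $g[B]^*\xi=P_+(\bar g\xi)$. If $g$ and $B$ have no common zero in the unit disc, then $g[B]$ has an inverse of the same form.

(b) If $g[B]$ has norm one, then exactly one $\beta$ in the unit ball of $H^\infty$ satisfies $\beta[B]=g[B]$. It is a Blaschke product of degree less than that of $B$.

By the Fejér–Riesz theorem, $Q^*(x)=c\,\pi_0(z)\pi_0(1/z)$, where $c>0$ and $\pi_0$ is a real polynomial of degree at most $n$, with $\pi_0(0)=1$ and no zeros in $|z|\le1$. Put

$$B_0=\frac{z^n\pi_0(1/z)}{\pi_0(z)},\qquad F_0=z^\ell B_0R^*=\frac{z^mP^*(x)}{c\,\pi_0(z)^2}.$$

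Then $B_0$ is a Blaschke product of degree $n$ with $\pi_{B_0}=\pi_0$, and $F_0\in H^\infty$. Define $\pi_1,B_1,F_1$ from $R$ in the same way. We work with the operators

$$A=F_0[B_0],\qquad W=B_1[B_0],$$

on the $n$-dimensional space $K_{B_0}$. Let $\sigma$ be the least singular value of $A$, and let $s_1\ge\cdots\ge s_n$ be the singular values of $W$.

We need two lemmas. The first is the Carathéodory–Fejér construction [14] in a case where no truncation is required.

LEMMA 1. *The operator $A$ is invertible, and $d\le2\sigma$.*

*Proof of Lemma 1.* A common zero $a\ne0$ of $F_0$ and $B_0$ would give a common root of $P^*$ and $Q^*$. A common zero at the origin would give $\deg P^*<m$ and $\deg Q^*<n$. Either would make $d=0$, so $A$ is invertible.

Applying (b) to $\sigma A^{-1}$, we obtain a Blaschke product $\beta_0$ of degree $k<n$ such that

$$\beta_0F_0-\sigma\in B_0H^\infty. \tag{2.10}$$

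By uniqueness it has real coefficients. Let

$$\Phi_0=z^\ell B_0\beta_0,\qquad S=R^*-\sigma(\Phi_0+1/\Phi_0).$$

The rational function $S$ has real coefficients and is unchanged by $z\mapsto1/z$. By (2.10),

$$z^\ell\beta_0S=(\beta_0F_0-\sigma)/B_0-\sigma z^\ell\beta_0\Phi_0\in H^\infty.$$

Now $\tilde Q=\pi_{\beta_0}(z)\pi_{\beta_0}(1/z)$ is a polynomial in $x$ of degree at most $k$, positive on $X$, and $z^k\tilde Q=\pm\beta_0\pi_{\beta_0}^2$. Hence $z^{\ell+k}S\tilde Q$ has no poles in $|z|\le1$. It follows that $S\tilde Q$ is a polynomial in $x$ of degree at most $\ell+k\le m-1$. So $S$ has type $(m-1,n-1)$, and $\|R^*-S\|\le2\sigma$. The lemma follows.

The second lemma is a scalar form of Glover's bound for multiplicative model reduction [10]; see also [11]. We include a proof, because we need it for complex poles in the present notation.

LEMMA 2. *Let $B_0,B_1$ be any Blaschke products of degree $n$, and let the singular values $s_1\ge\cdots\ge s_n$ of $B_1[B_0]$ be less than one. Then, on the unit circle,*

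$$\operatorname{osc}\log|\pi_{B_1}/\pi_{B_0}|^2\le4\sum_{j=1}^n\operatorname{artanh}s_j. \tag{2.11}$$

*Proof of Lemma 2.* We use induction on $n$, the case $n=0$ being trivial. The nonzero $s_j$ are the nonzero singular values of the operator $\xi\mapsto(I-P_+)(\bar B_0B_1\xi)$ on $H^2$. Thus both sides of (2.11) are unchanged if we cancel common factors of $B_0$ and $B_1$, and we may assume that $t=s_n>0$.

By (b) there is a Blaschke product $\beta$ of degree $k<n$ such that $B_1\beta-t\in B_0H^\infty$. Hence

$$\Theta=\frac{B_1\beta-t}{1-tB_1\beta}=B_0\beta',$$

where $\beta'$ is another Blaschke product of degree $k$. Comparing denominators, we find

$$\pi_{B_0}\pi_{\beta'}=\text{const}\cdot\pi_{B_1}\pi_\beta\,(1-tB_1\beta).$$

The oscillation of $\log|1-tB_1\beta|^2$ is at most $4\operatorname{artanh}t$. So the induction is complete if we show that the singular values of $\beta[\beta']$ are $s_1,\ldots,s_k$.

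The space $K_\Theta$ has dimension $n+k$. On it the contractions $U=B_1[\Theta]$ and $V=\beta[\Theta]$ satisfy $UV=tI$. Multiplication by $B_1$ maps the $k$-dimensional subspace

$$Y=\{\pi_{B_1}p/\pi_\Theta:\deg p<k\}$$

into $K_\Theta$, so $U$ is isometric on $Y$. Similarly $V$ is isometric on a subspace of dimension $n$. Therefore $U$ has $k$ singular values equal to $1$ and $n$ equal to $t$. With $P_Y$ the projection onto $Y$, this gives

$$U^*U=t^2I+(1-t^2)P_Y,\qquad VV^*=t^2(U^*U)^{-1}=t^2I+(1-t^2)(I-P_Y).$$

Now $K_\Theta=Y'\oplus\beta'K_{B_0}$, where $Y'=K_{\beta'}$ also has dimension $k$. The restriction of $U$ to the second summand is unitarily equivalent to $B_1[B_0]$, and the restriction of $V^*$ to $Y'$ is $\beta[\beta']^*$. Let $\alpha_1,\ldots,\alpha_k$ be the principal angles between $Y$ and $Y'$. The compression of $P_Y$ to the second summand has the eigenvalues $\sin^2\alpha_j$ and $n-k$ further zeros. The compression of $I-P_Y$ to $Y'$ has the eigenvalues $\sin^2\alpha_j$. Thus $s_1^2,\ldots,s_k^2$ and the squared singular values of $\beta[\beta']$ are both the numbers $t^2+(1-t^2)\sin^2\alpha_j$, as required.

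To apply Lemma 2 we must bound the $s_j$ in terms of $\rho$. Let $e=R^*-R$, which is real on the circle, and let $\delta=\|e\|$. Lemma 1 gives $\delta\le2\rho\sigma$. We also have

$$z^\ell B_0B_1e=F_0B_1-F_1B_0. \tag{2.12}$$

For a Blaschke product $\Phi$ divisible by $B_0$, and for $|\zeta|<1$, define

$$\psi=\frac{\zeta\Phi}{1-\zeta^2\Phi^2}=\frac14\Big(\frac{1+\zeta\Phi}{1-\zeta\Phi}-\frac{1-\zeta\Phi}{1+\zeta\Phi}\Big).$$

If $\xi\in K_{B_0}$, then $\int\Phi^j|\xi|^2=0$ for all integers $j\ne0$. Both fractions in the bracket have positive real parts, so

$$\int|\operatorname{Re}\psi|\,|\xi|^2\le\tfrac12\|\xi\|_2^2,\qquad \int|\psi|^2|\xi|^2=\frac{|\zeta|^2}{1-|\zeta|^4}\|\xi\|_2^2. \tag{2.13}$$

First we take $\Phi=z^\ell B_0B_1$. By (2.12), $e\psi$ is in $H^\infty$ and is congruent to $\zeta F_0B_1$ modulo $B_0$. Hence

$$\zeta\langle AW\xi,\xi\rangle=\int e\psi|\xi|^2.$$

Taking real parts, using (2.13), and varying $\zeta$, we obtain $|\langle AW\xi,\xi\rangle|\le\frac12\delta\|\xi\|_2^2$.

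The trace norm of an operator on an $n$-dimensional space is at most $n$ times its numerical radius [12]. (Compute the trace in an orthonormal eigenbasis of the unitary polar factor.) So $AW$ has trace norm at most $n\delta/2$, and

$$\sum_js_j\le\frac{n\delta}{2\sigma}\le n\rho. \tag{2.14}$$

Secondly we take $\Phi=\Phi_0$ and $\zeta=\sqrt\rho$. By (2.10) and (2.12), $e\psi B_1$ is in $H^\infty$ and is congruent to $\zeta\sigma B_1$ modulo $B_0$. Write $s=s_1$. Choose a unit vector $\eta\in K_{B_0}$ such that $\xi=W^*\eta$ has norm $s$. By (a), $\bar B_1\eta=\xi+\xi_-$, where $\xi_-\perp H^2$ and $\|\xi_-\|_2^2=1-s^2$. Therefore

$$\zeta\sigma s^2=\zeta\sigma\langle W\xi,\eta\rangle=\int e\psi B_1\xi\bar\eta=\int e\psi|\xi|^2+\int e\psi\,\xi\,\overline{\xi_-}.$$

Real parts, (2.13) and the Cauchy–Schwarz inequality give

$$\zeta\sigma s^2\le\tfrac12\delta s^2+\frac{\delta\zeta s\sqrt{1-s^2}}{\sqrt{1-\rho^2}}.$$

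Since $\delta\le2\rho\sigma$, we deduce that $s(1-\sqrt\rho)\sqrt{1-\rho^2}\le2\rho\sqrt{1-s^2}$. Hence $s<1$ and, because $(1+\sqrt\rho)^2\le2(1+\rho)$,

$$\frac1{1-s_1^2}\le1+\frac{8\rho^2}{(1-\rho)^3}. \tag{2.15}$$

Comparison of power series shows that

$$\operatorname{artanh}s_j\le s_j\Big(1+\frac12\log\frac1{1-s_1^2}\Big).$$

As $Q/Q^*$ is a constant multiple of $|\pi_1/\pi_0|^2$, inequality (2.8) now follows from (2.11), (2.14) and (2.15).

Finally, we apply (2.8) to $R=(P^*+\epsilon p)/(Q^*+\epsilon q)$ and let $\epsilon\to0$. Since $H_n(\rho)=4n\rho+O(\rho^3)$, we obtain (2.2) with $\kappa=4n/d$. This completes the proof of Theorem 2.

We return to the algorithm, and write $\varepsilon_k=\Delta_k-\Delta^*$. When a best approximation $R^*$ exists, we normalize it by $\mathcal N(Q^*)=1$ and put

$$\Lambda=\max\{\mathcal N(q):\deg q\le n,\ 0\le q\le Q^*\text{ on }X\}.$$

This number is bounded in terms of $X$, $n$ and $\mathcal N$ alone. It equals one if $\mathcal N=\|\cdot\|$, a normalization that can still be imposed by linear constraints.

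We let $\gamma$ be the strong unicity constant [5], which is the largest number such that $\|f-R\|\ge\Delta^*+\gamma\|R-R^*\|$ for all admissible $R$. We put

$$b_k=\min\{\Delta_k+\Delta^*,\ \varepsilon_k/\gamma\},$$

omitting the second entry if $\gamma=0$.

THEOREM 3. *Let $R_k$ be admissible, with $\mathcal N(Q_k)=1$ and $\varepsilon_k>0$, and let $R_{k+1}$ be given by (1.2).*

(i) *If a best approximation $R^*$ exists and $\kappa(R^*)<\infty$, then*

$$\varepsilon_{k+1}\le(1+\Lambda)\,\kappa(R^*)\,b_k\,\varepsilon_k. \tag{2.16}$$

(ii) *Let $X$ be an interval, $m\ge n$ and $\mathcal N=\|\cdot\|$. Suppose that $D=E_{m-1,n-1}(f)-\Delta^*$ is positive. Then*

$$\varepsilon_{k+1}\le\frac{8n}{D}\,b_k\,\varepsilon_k\le\frac{8n}{D}\big(\Delta_k^2-\Delta^{*2}\big). \tag{2.17}$$

*If $b_k\le\rho D$ with $0<\rho<1$, then also $\varepsilon_{k+1}\le[1-\exp(-2H_n(\rho))]\,\varepsilon_k$.*

(iii) *Let $\mathcal N=\|\cdot\|$. If $\omega=4\kappa(R_k)\Delta_k<1$, then a best approximation exists, and*

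$$\varepsilon_{k+1}\le\frac{\omega}{1-\omega}(\Delta_k-\Delta_{k+1}). \tag{2.18}$$

*Proof.* We start from the comparison used in [1]. Let $R^+$ be admissible and normalized, with error $\Delta^+<\Delta_k$. It is a competitor in (1.2), so

$$|fQ_{k+1}-P_{k+1}|-\Delta_kQ_{k+1}\le-(\Delta_k-\Delta^+)\min(Q^+/Q_k)\,Q_k.$$

Hence $R_{k+1}$ is admissible, and

$$\Delta_k-\Delta_{k+1}\ge(\Delta_k-\Delta^+)\min(Q^+/Q_k)\min(Q_k/Q_{k+1})>0. \tag{2.19}$$

For (i), note that $b_k$ bounds both $\|R_k-R^*\|$ and $\|R_{k+1}-R^*\|$. Put $y=\kappa(R^*)b_k$. We may assume that $(1+\Lambda)y<1$, for otherwise (2.16) is trivial. With $M_j=\max(Q_j/Q^*)$, inequality (1.4) gives

$$(1-y)M_jQ^*\le Q_j\le M_jQ^*,\qquad j=k,\,k+1.$$

So, for $R^+=R^*$, the product of the minima in (2.19) is at least $(1-y)/M_{k+1}$. The polynomial $q=Q^*-Q_{k+1}/M_{k+1}$ satisfies $0\le q\le yQ^*$, whence

$$1-1/M_{k+1}\le\mathcal N(q)\le\Lambda y.$$

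The product is therefore at least $(1-y)(1-\Lambda y)\ge1-(1+\Lambda)y$, which proves (2.16).

In (ii) a best approximation exists [5], and $d(R^*)\ge d(f)-\Delta^*=D$. Thus (2.17) follows from (2.9) and (2.16). If $b_k\le\rho D$, then (2.8) lets us replace $1-y$ by $\exp(-H_n(\rho))$ in the bounds on $Q_j$. Equality of the norms gives $\min(Q_{k+1}/Q^*)\le1$, so $M_{k+1}\le\exp H_n(\rho)$. The product of the minima is then at least $\exp(-2H_n(\rho))$.

For (iii) we use (1.4) with $R_k$ as the centre. Every normalized admissible $R^+$ with error at most $\Delta_k$ is within $2\Delta_k$ of $R_k$, and $\min(Q^+/Q_k)\le1\le\max(Q^+/Q_k)$. Hence

$$1-\omega/2\le Q^+/Q_k\le(1-\omega/2)^{-1}.$$

The coefficients of a minimizing sequence are bounded, and its denominators are bounded away from zero, so a subsequence converges to a best approximation. The displayed bounds apply to that approximation and to $R_{k+1}$. Thus (2.19) gives $\Delta_k-\Delta_{k+1}\ge(1-\omega)\varepsilon_k$, which is equivalent to (2.18). This completes the proof.

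When $m\ge n-1$, Theorem 1 may be substituted in (i) and (iii), on finite and infinite sets alike. Part (iii) justifies the customary stopping test on $\Delta_k-\Delta_{k+1}$ without assuming that the problem has a solution. On an interval with $m\ge n$, its hypothesis can be checked from one $n\times n$ matrix, because the proof of Theorem 2 gives $\kappa\le2n/\sigma$.

**3. Examples.** The first example shows that the factor $4n$ cannot be reduced for any $m\ge n$. Let $X=[0,1]$ and $\varphi(y)=(y-1)/(y+1)$. Fix $0<\rho<1$, put $\mu=(1+\rho)^2/(1-\rho)^2$, and for small $\tau>0$ define

$$R^*=\sum_{j=1}^n\varphi\Big(\frac x{\tau^j}\Big),\qquad R=\rho+\sum_{j=1}^n\varphi\Big(\frac x{\mu\tau^j}\Big). \tag{3.1}$$

These are staircases with $n$ widely separated steps, and their denominators are $Q^*=\prod(x+\tau^j)$ and $Q=\prod(x+\mu\tau^j)$. For $y\ge0$ the function $\varphi(y)-\varphi(y/\mu)$ lies in $[0,2\rho]$, and it vanishes at $0$ and $\infty$. Hence, as $\tau\to0$,

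$$\|R-R^*\|\le\rho+o(1),\qquad \operatorname{osc}\log(Q/Q^*)\to n\log\mu. \tag{3.2}$$

To estimate $d(R^*)$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell=m-n$, and consider

$$S=\sum_{j=1}^{n-1}\varphi\Big(\frac x{\tau^{j+1/2}}\Big)+1-T_\ell(1-2x),$$

which has type $(m-1,n-1)$. At the $2n$ points $\tau^{j\pm1/4}$, $1\le j\le n$, the difference $R^*-S$ tends to $\mp1$. For fixed $x>0$ it tends to $T_\ell(1-2x)$, which supplies $\ell$ more alternations. So it alternates in sign, with modulus $1-o(1)$, at $m+n$ points. A function of the same type with smaller error than all these values would cross $S$ at least $m+n-1$ times. This is impossible, because the numerator of the difference has degree at most $m+n-2$. Therefore $d(R^*)\ge1-o(1)$.

It follows from (1.4) and (3.2) that $\liminf\kappa(R^*)d(R^*)\ge(1-\mu^{-n})/\rho$. The right-hand side tends to $4n$ as $\rho\to0$. Thus, on an interval,

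$$\sup_{R^*\ \text{normal}}\kappa(R^*)\,d(R^*)=4n,\qquad m\ge n. \tag{3.3}$$

Using (3.1) with $\rho$ slightly reduced, we also see that no function smaller than

$$2n\log\frac{1+\rho}{1-\rho} \tag{3.4}$$

can replace $H_n(\rho)$ in (2.8). The ratio of $H_n(\rho)$ to (3.4) is independent of $n$. It tends to $1$ as $\rho\to0$ and to $3$ as $\rho\to1$, and so it is bounded. Since (3.4) is unbounded as $\rho\to1$, the radius $d$ cannot be enlarged.

The example also shows what is gained over (1.3). With the normalization of [1], both denominators are monic for small $\tau$, and $Q(1)-Q^*(1)\sim(\mu-1)\tau$. Since $\min Q^*=\tau^{n(n+1)/2}$, the factor $\theta/\min Q^*$ tends to infinity whenever $n\ge2$. The corresponding factor $(1+\Lambda)\kappa(R^*)$ of (2.16) stays bounded, under the same normalization.

The second example shows that the condition $m\ge n-1$ in Theorem 1 is necessary. Let $m\le n-2$, $X=[0,1]$ and $y=x/\tau$, and take

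$$R^*=\frac{y^m}{(1+y)^{n-1}(1+x)},\qquad R=\frac{y^m}{(1+y)^{n-1}(1+2x)}. \tag{3.5}$$

The ratio $Q/Q^*$ ranges over $[1,3/2]$, while $|R-R^*|\le\tau y^{m+1}/(1+y)^{n-1}\le\tau$. So $\kappa(R^*)\ge1/(3\tau)$.

On the other hand, $y^m/(1+y)^{n-1}$ is not of type $(m-1,n-1)$. Because best approximations exist on an interval, it has a positive distance $d_0$ from that type on $0\le y\le1$. Restricting to $0\le x\le\tau$, we find $d(R^*)\ge d_0-\tau$. Hence $\kappa(R^*)d(R^*)\to\infty$ as $\tau\to0$.

For a third example we take $f(x)=e^x$ on $[-1,1]$, with $m=n$ and $\mathcal N=\|\cdot\|$. Braess [4] proved that

$$E_{n,n}(f)\sim\frac{(n!)^2}{4^n(2n)!\,(2n+1)!},$$

so $D\sim64n^2\Delta^*$. By (2.17), once $\Delta_k\le2\Delta^*$, every further iteration multiplies $\varepsilon_k$ by at most $(3+o(1))/(8n)$ as $n\to\infty$. This bound needs no knowledge of $\gamma$ or of the best denominator.

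Some questions remain. The constant $\gamma$ is still present in the quadratic form of (2.16), although not in the linear form. We do not know whether the logarithm in (2.4) is needed, nor whether (3.4) is the exact bound in (2.8).
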